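# Short Proofs for the Arrangement Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koltun's three main results on the arrangement method concern the diameter, expansion and connectivity of the graph of $n>d$ hyperplanes in general position in $\mathbb R^d$. We give short, self-contained proofs of the last two at full strength. One expectation shows that the conductance is at least $1/(2d(n-d))\ge 2/n^2$, which improves the original bound. A gluing argument, with no induction on the dimension, shows that the spherical graph is $2d$-connected. The diameter bound $d(n-2d+1)$ is false as stated, for instance when $d=4$ and $n=8$. We prove it for $n\ge 5d/2-1$.

## 1 Introduction

**Background.** The constraints of a linear program determine an arrangement of $n$ hyperplanes in $\mathbb R^d$. Koltun [10] proposed to look for a feasible point by walking along the edges of this arrangement. Assuming general position, he reduced feasibility to optimization over an *arrangement polytope*, and stated three main results about the graphs involved:

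- The arrangement graph has diameter at most $d(n-2d+1)$ [10, Theorem 4.1].
- Its conductance is $\Omega\big((n-d)/(n^3\log n)\big)$ [10, Theorem 4.3].
- The graph of the spherical arrangement is $2d$-connected, and no more [10, Theorem 4.5].

**The new proofs.** We keep the general position assumption and take $n>d$, since otherwise the graphs have at most two vertices.

The original proof of expansion couples two random walks on an auxiliary graph and omits the estimate of the coupling time. It then passes from coupling to mixing, from mixing to conductance, and from the auxiliary graph to the arrangement. We replace all of this with the remark that a random route between two random vertices uses all lines equally often. The resulting bound is better by a factor of order at least $\log n$.

The original proof of connectivity uses induction on $d$, a double count to find a sphere to which the induction applies, and a separate treatment of small $n$. It also uses the graph of $d+1$ spheres and a half-circle free of deleted vertices. We show that these last two ingredients suffice by themselves.

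The diameter theorem cannot be proved at full strength, because it fails for $d<n<2d$ and for $(d,n)=(4,8)$. We prove a bound that holds for all $n>d$ and implies the stated one when $n\ge 5d/2-1$. This part is a correction, and it is not shorter than the argument it replaces.

**Historical precedents.** Hazan and Megiddo [6] showed that the arrangement method is equivalent to the Phase I simplex method. We include the reduction for completeness and claim no novelty for it.

Bounding expansion by random routes is the multicommodity flow method; see Sinclair [11]. Averaging routes over a symmetry group appears in Babai and Szegedy [2], and the use of exchanges between $d$-sets of hyperplanes is Koltun's. Our step is to average over the lines of the arrangement directly.

Connectivity $2d$ goes back to Cordovil and Fukuda [3], in the setting of oriented matroids. We have not been able to consult their proof, so our comparison is with [10]. Felsner et al. [5] treat $d=2$. Gluing well-connected pieces is a standard device: Knauer, Montellano-Ballesteros and Strausz [9], following [3], glue graphs of cells to obtain $d$-connected subgraphs. Our pieces are instead subarrangements of $d+1$ spheres.

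For diameters of spherical arrangements, including Finschi's quadratic bound, see Adler et al. [1]. Their Proposition 1.6 turns Santos's counterexample to the Hirsch conjecture into a lower bound for arrangements, and our counterexample does the same with the Klee–Walkup polytope. Our upper bound combines Koltun's walk along a line with the fact that shortest paths in a planar arrangement never return to a line; see Das, Rao and Sahoo [4].

**Organization of this paper.** Section 2 fixes notation, and Section 3 proves the reduction. Section 4 treats the three main results, independently of each other and under their numbers in [10]. Section 5 lists what remains open.

## 2 Preliminaries

Let $n>d\ge1$ and $m:=n-d$. Let $M\in\mathbb R^{n\times d}$ have rows $\mathbf a_1,\dots,\mathbf a_n$, let $\mathbf b\in\mathbb R^n$, and put
$$F:=\{\mathbf y\in\mathbb R^d: M\mathbf y\le\mathbf b\}.$$
The hyperplanes $H_i:=\{\mathbf y:\mathbf a_i\mathbf y=b_i\}$ form the arrangement $\mathcal A_{\mathcal H}$. *General position* means that every $d$ of them meet in exactly one point and no $d+1$ have a common point.

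Let $M'$ have rows $\mathbf a_i':=(\mathbf a_i,-b_i)$. Any $d+1$ of these rows are linearly independent. The great spheres $C_i:=\{\mathbf x\in\mathbb S^d:\mathbf a_i'\mathbf x=0\}$ form the spherical arrangement $\mathcal A_{\mathcal C}$.

The arrangement polytope is
$$\mathcal{AP}:=\{\mathbf x\in\mathbb R^{d+1}:\lambda^TM'\mathbf x\le1\text{ for all }\lambda\in[-1,1]^n\}=\{\mathbf x:\|M'\mathbf x\|_1\le1\}.$$

## 3 The Reduction

The next statement is [10, Theorem 2.5], where $F$ is taken to be a polytope.

**Theorem 3.1.** *Let $F$ be nonempty and bounded, and let $\mathbf c:=-\sum_i\mathbf a_i'$. If $\mathbf x=(\mathbf z,t)\in\mathbb R^d\times\mathbb R$ maximizes $\mathbf c\mathbf x$ over $\mathcal{AP}$, then $t>0$ and $\mathbf z/t\in F$.*

*Proof.* On $\mathcal{AP}$ we have $\mathbf c\mathbf x\le\|M'\mathbf x\|_1\le1$, and the first inequality is tight exactly when $M'\mathbf x\le\mathbf 0$. For $\mathbf y\in F$, the point $(\mathbf y,1)/\|M\mathbf y-\mathbf b\|_1$ makes both tight. So at a maximizer, $M\mathbf z-t\mathbf b$ is nonpositive and nonzero. If $t\le0$, the same holds for
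$$M(\mathbf z-t\mathbf y)=(M\mathbf z-t\mathbf b)-t(M\mathbf y-\mathbf b),$$
and $F$ contains the ray from $\mathbf y$ in the direction $\mathbf z-t\mathbf y\neq\mathbf 0$. Hence $t>0$ and $M(\mathbf z/t)\le\mathbf b$. □

Boundedness is needed. For the constraints $y\le0$ and $y\le1$, the vertex $(-1,-1)$ of $\mathcal{AP}$ is optimal, but it gives the infeasible point $y=1$.

## 4 Graphs of Arrangements

### 4.1 Preliminaries

The graph $\mathcal G(\mathcal A_{\mathcal H})$ consists of the vertices and bounded edges of $\mathcal A_{\mathcal H}$. We identify a vertex with the $d$-set of indices of the hyperplanes through it, and a line with the corresponding $(d-1)$-set. The numbers of vertices and lines are
$$N:=\binom nd,\qquad L:=\binom n{d-1}=\frac{dN}{m+1}\ge\frac{dN}{n}.$$
Each line carries a path on $m+1$ vertices, and these paths partition the edges. A vertex lies on $d$ lines, so its degree is at least $d$ and at most $2d$.

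The graph $\mathcal G(\mathcal A_{\mathcal C})$ is defined in the same way. There a $d$-set labels two antipodal vertices, and a $(d-1)$-set labels a great circle.

### 4.2 Diameter

**Theorem 4.1.** *With $s:=\lceil\min(d,m)/2\rceil$, any two vertices of $\mathcal G(\mathcal A_{\mathcal H})$ are within distance $s(m+1-s)$. If $n\ge5d/2-1$, this is at most $d(n-2d+1)$.*

*Proof.* Let $u\ne v$ be vertices, let $k:=|v\setminus u|\le\min(d,m)$, and let $j:=\lceil k/2\rceil$. We find a vertex $w$ with $|v\setminus w|=2j-2$ within $m+2-2j$ steps of $u$. Repeating this gives the bound, since $\sum_{i=1}^s(m+2-2i)=s(m+1-s)$ and all terms are positive. Call the $k$ hyperplanes of $v\setminus u$ *red* and the others *black*.

If $k$ is odd, drop one element of $u\setminus v$ from $u$ to obtain a line. Of its $m+1$ vertices, $k$ lie on a red hyperplane. The nearest of these is within $m+1-k$ steps of $u$ and serves as $w$.

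If $k$ is even, drop two elements of $u\setminus v$ to obtain a plane. The $m+2$ hyperplanes not containing it cut it in lines in general position. Let $Q$ be the closed convex region containing $u$ that the red lines cut out. Follow a black line from $u$ to a side $g$ of $Q$, and let $w$ be an endpoint of $g$, which exists because $k\ge2$. Let $X$ be the union of $g$ and the parts of the black lines in $Q$. Take a path from $u$ to $w$ in $X$ of least Euclidean length.

This path never returns to a black line or to $g$ after leaving it, since the straight segment would be a shortcut in $X$. It meets the other red lines only at $w$, since $X$ has a dead end wherever it touches one. So every step arrives at a line not met before. That line is one of the $m-k$ black lines missing $u$ or one of the two red lines through $w$. There are thus at most $m+2-k$ steps.

Finally, $n\ge5d/2-1$ implies $m\ge d$. Then $d(n-2d+1)-s(m+1-s)$ equals $s(n-5s+1)$ if $d=2s$, and $(s-1)(n-5s+3)$ if $d=2s-1$. Both are nonnegative for integers $n\ge5d/2-1$. □

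Some restriction on $n$ is necessary, and for $d=4$ ours is exact.

**Observation 4.2.** *The bound $d(n-2d+1)$ fails whenever $d<n<2d$. It also fails for some arrangement with $d=4$ and $n=8$.*

*Proof.* In the first case the bound is not positive. For the second we use a theorem of Klee and Walkup [8] (see also [7, Theorem 3.8]): there is a simple 4-polytope with nine facets in which two vertices $u,v$ share no facet and are at distance five. Perturb its facets generically, and projectively send the facet containing neither vertex to infinity. This leaves eight hyperplanes in general position, and the rest of the polytope becomes a closed cell $R$.

A path of at most four steps from $u$ to $v$ in the arrangement must trade a hyperplane of $u$ for one of $v$ at every step. For each hyperplane, the vertices of the path that lie off it are therefore consecutive and include $u$ or $v$. No edge crosses a hyperplane, so these vertices lie on the same side as $R$. The path thus stays in $R$, a contradiction. □

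This example also refutes the bound $n-d$ conjectured in [10, Section 5]. The induction in [10] goes wrong when it discards a hyperplane that the walk has left, since that hyperplane can still subdivide later edges. The spherical variant [10, Theorem 4.2], stated there without proof, fails too. For $n=2d\ge6$ it gives $2$, while vertices with disjoint labels are at least $d$ steps apart.

### 4.3 Expansion

For a cut $(S,\bar S)$, let $E_{S,\bar S}$ be the set of edges crossing it, and let $E_S$ be the set of edges with an endpoint in $S$. The *conductance* is the minimum of $|E_{S,\bar S}|/\min\{|E_S|,|E_{\bar S}|\}$ over all cuts.

**Theorem 4.3.** *$\mathcal G(\mathcal A_{\mathcal H})$ has conductance at least*
$$\frac1{2d(n-d)}\ \ge\ \frac2{n^2}.$$

*Proof.* Let $0<|S|\le N/2$. Call a line *mixed* if it has vertices in both $S$ and $\bar S$, and let $\mu$ be the number of mixed lines. Each contains an edge of the cut, so $|E_{S,\bar S}|\ge\mu$.

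Choose vertices $u,v$ independently and uniformly. Turn $u$ into $v$ by repeatedly exchanging a uniformly random element not in $v$ for a uniformly random missing element of $v$. Each exchange moves along a line, namely the $(d-1)$-set that it keeps. The expected number of exchanges is $\mathbb E|u\setminus v|=dm/n$. The law of this process is invariant under permutations of the indices, so each of the $L$ lines is used $dm/(nL)$ times in expectation.

If the cut separates $u$ from $v$, some exchange uses a mixed line. Hence
$$\frac{|S|}N\ \le\ \frac{2|S||\bar S|}{N^2}\ =\ \Pr[\text{the cut separates }u,v]\ \le\ \mu\,\frac{dm}{nL}\ \le\ \frac{\mu m}N .$$
Thus $|E_{S,\bar S}|\ge|S|/m$, while $|E_S|\le2d|S|$. Finally, $dm\le n^2/4$. □

For fixed $d$ this is the right order of magnitude for every arrangement in general position.

**Observation 4.4.** *$\mathcal G(\mathcal A_{\mathcal H})$ has conductance at most $6/(n-d+1)$.*

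*Proof.* Split the vertices as evenly as possible by a generic hyperplane. It cuts at most one edge on each line, so at most $dN/(m+1)$ in all. Each side has at least $N/3$ vertices, and hence at least $dN/6$ incident edges. □

### 4.4 Connectivity

**Theorem 4.5.** *The vertex connectivity of $\mathcal G(\mathcal A_{\mathcal C})$ is exactly $2d$.*

*Proof.* For a set $T$ of $d+1$ indices, call the $2d+2$ vertices labelled by subsets of $T$ its *corners*. In suitable linear coordinates the spheres of $T$ are the coordinate spheres, and the corners are $\pm\mathbf e_0,\dots,\pm\mathbf e_d$. The quarter-circles between non-antipodal corners are internally disjoint paths of the graph. They join any two corners $u,v$ by $2d$ internally disjoint paths: one path $u,w,v$ for each corner $w\ne\pm u,\pm v$, and, if $v\neq-u$, the two arcs of the great circle through $u$ and $v$.

Now delete fewer than $2d$ vertices. Some corners of $T$ survive, and by the above they all lie in one component $K(T)$.

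Suppose that $T=I\cup\{p\}$ and $T'=I\cup\{q\}$ with $|I|=d$, and let $\pm x$ be the vertices labelled $I$. The $d$ great circles through $x$ form $2d$ internally disjoint half-circles from $x$ to $-x$, so one of these has no deleted interior vertex. Each of $C_p$ and $C_q$ strictly separates $x$ from $-x$. The interior of this half-circle therefore meets $C_p$ in a corner of $T$ and meets $C_q$ in a corner of $T'$. Hence $K(T)=K(T')$.

Any two $(d+1)$-sets are linked by such exchanges, and every vertex is a corner of some $T$. So the remaining graph is connected. On the other hand, the $2d$ neighbors of a vertex separate it from its antipode. □

The lower bound does not need general position. If the normals of the spheres merely span $\mathbb R^{d+1}$, the same proof works with $T$ ranging over the bases among them.

## 5 Open problems

1. **The remaining range for the diameter.** For which pairs with $2d\le n<5d/2-1$ is $d(n-2d+1)$ a valid bound? We have decided only $(d,n)=(4,8)$.
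2. **Conductance in high dimension.** Theorem 4.3 and Observation 4.4 differ by a factor of order $d$. What is the least possible conductance when $d$ grows with $n$?
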